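# STRICT DINI DIRECTIONAL DERIVATIVES AND REMAINDER ESTIMATES FOR CONE-CONVEX SET-VALUED MAPPINGS WITH APPLICATIONS IN SET OPTIMIZATION PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Han, Huang, and Wen proved that a cone-convex set-valued mapping with nonempty cone-bounded values has a sublinear Dini directional derivative. We strengthen this theorem, on open convex domains, under a weaker convexity assumption. If the domain space is separable and the mapping is locally bounded above, which is automatic in finite dimensions, then the derivative is strict outside an $F_\sigma$ set covered by countably many Lipschitz hypersurfaces. Every such set is the exceptional set of a cone-convex mapping into $\ell^\infty$. On $\mathbb R^n$, the first-order expansion has remainder $O(|v|^{1+1/n})$ at almost every point. For $n\ge2$, no exponent above $1+2/(n+1)$ is possible in general. This exponent is attained, up to a logarithm, at almost every point where the derivative is quadratically smooth in the direction. As an application, for mappings on $\mathbb R^n$ with cone-closed values, we characterize the interior of the set of strict $l$-minimal solutions outside the exceptional hypersurfaces.

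**Keywords.** Dini directional derivative; Lipschitz hypersurface; Oriented distance function; Remainder estimate; Set optimization problem.

## 1. Introduction

In set optimization, the values of the objective mapping are compared as sets, and scalarization turns such comparisons into inequalities between numbers [1]. Ha [2] extended the oriented distance function of Hiriart-Urruty [3] to a scalarization $h_K$ of pairs of sets, which was studied further by Jiménez, Novo, and Vílchez [4]. Han, Huang, and Wen [5] used it to define the Dini directional derivative
$$F'(x,u)=\lim_{t\downarrow0}\frac1t\,h_K(F(x+tu),F(x)).\tag{1.1}$$
Their main result, Theorem 4.1 of [5], concerns $K$-convex mappings with nonempty $K$-bounded values. It states that the limit exists, equals the infimum of the quotients, and is sublinear in $u$. They deduced optimality conditions from it. Related derivatives and subgradients were investigated by Han [6, 7].

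That theorem does not say whether (1.1) survives a perturbation of the base point, or how fast the quotients converge. For a continuous real convex function, both questions have classical answers. On a separable Banach space, its points of nondifferentiability are covered by countably many delta-convex hypersurfaces (Zajíček [8]), and Pavlica [9] characterized these sets in $\mathbb R^n$. By Alexandrov's theorem [10], the remainder is quadratic almost everywhere in $\mathbb R^n$. These results give no information on (1.1), because the function $h_K(F(\cdot),F(x))$ changes with $x$ and usually has a kink precisely at $x$. For set-valued mappings, the closest results that we know are almost everywhere statements without rates: Kirchheim's theorem [11] on Lipschitz mappings into metric spaces, and the theorems of Daniilidis and Quincampoix [12] on graphical derivatives.

We work on an open convex set, with nonempty $K$-bounded values, and assume only that the functions $h_K(F(\cdot),F(z))$ are convex. This is weaker than $K$-convexity and permits nonconvex values.

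Our first aim is to determine the sets on which the derivative can fail to be strict. For locally bounded above mappings on a separable normed space, with the image space allowed to vary, they are exactly the $F_\sigma$ sets covered by countably many Lipschitz hypersurfaces (Theorems 4.1 and 4.2).

Our second aim is to make (1.1) quantitative. On $\mathbb R^n$, with no further assumption, we prove that
$$h_K(F(x+v),F(x))=F'(x,v)+O(|v|^{1+1/n})\qquad(v\to0)\tag{1.2}$$
for almost every $x$. For $n\ge2$, the exponent improves to $1+2/(n+1)$, up to a logarithm, at almost every point satisfying the smoothness condition (4.1). No larger exponent is possible, even under that condition (Theorems 4.3 and 4.4). Thus, unlike in the scalar case, the best exponent depends on the dimension.

Section 2 collects notation and lemmas. Section 3 shows that the derivative is monotone along lines, which is the basis of the later proofs. Section 4 contains the main results and the optimality conditions, and Section 5 states what remains open.

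## 2. Preliminaries

Let $X$ and $Y$ be nonzero real normed spaces, and let $K\subseteq Y$ be a closed, convex and pointed cone with nonempty interior. We write $B_Y$ for the closed unit ball of $Y$ and $B(x,\rho)$ for an open ball in $X$. In $\mathbb R^n$, $|\cdot|$ is the Euclidean norm, $\mathbb S$ is the unit sphere, and $\mathcal H^s$ is the $s$-dimensional Hausdorff measure.

A nonempty set $A\subseteq Y$ is *$K$-bounded* if $A\subseteq tB_Y+K$ for some $t>0$, and *$K$-closed* if $A+K$ is closed. We write $A\le^lB$ if $B\subseteq A+K$, and $A\ll^lB$ if $B\subseteq A+\operatorname{int}K$. Put
$$\Delta(y)=d_{-K}(y)-d_{Y\setminus(-K)}(y),\qquad h_K(A,B)=\sup_{b\in B}\inf_{a\in A}\Delta(a-b).$$

**Lemma 2.1** (see [5, Lemma 2.1]). *The function $\Delta$ is sublinear and 1-Lipschitz. Moreover, $\{\Delta\le0\}=-K$ and $\{\Delta<0\}=-\operatorname{int}K$.*

**Lemma 2.2** (see [2] and [5, Lemma 3.1, Corollary 3.1]). *Let $A$ and $B$ be nonempty and $K$-bounded. Then $h_K(A,B)$ is finite. If $A\le^lB$, then $h_K(A,B)\le0$, and the converse holds when $A$ is $K$-closed.*

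For a set-valued mapping $F$ with nonempty values on a set $D\subseteq X$, consider
$$\text{(SOP)}\qquad\min F(x)\quad\text{subject to}\quad x\in D.$$

**Definition 2.1.** A point $x_0\in D$ is

(i) a *strict $l$-minimal solution* if $x\in D$ and $F(x)\le^lF(x_0)$ imply $x=x_0$;

(ii) a *weak $l$-minimal solution* if $x\in D$ and $F(x)\ll^lF(x_0)$ imply $F(x_0)\ll^lF(x)$.

These solution sets are denoted by $S_l(F,D)$ and $W_l(F,D)$, respectively.

**Definition 2.2.** A *Lipschitz hypersurface* is a set $\{z+g(z)u:z\in Z\}$, where $Z$ is a closed subspace of $X$ of codimension one, $u\notin Z$, and $g:Z\to\mathbb R$ is Lipschitz.

The next two lemmas are standard. The first is used for monotone operators and cone-monotone mappings [13, 14], and the second is the usual uniformly Gâteaux smooth renorming [15].

**Lemma 2.3.** *Let $\|u\|=1$, $0<\theta<1$, and $C=\{sv:s>0,\ \|v-u\|<\theta\}$. If $(E+C)\cap E=\emptyset$, then $E$ lies in a Lipschitz hypersurface.*

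*Proof.* Write $X=Z\oplus\mathbb Ru$ with $Z$ closed. If $z_1+s_1u$ and $z_2+s_2u$ belong to $E$ and $s_1>s_2$, then their difference is not in $C$. Hence $\|z_1-z_2\|\ge\theta(s_1-s_2)$. So $E$ is the graph of a Lipschitz function on a subset of $Z$, and this function has a Lipschitz extension to $Z$. □

**Lemma 2.4.** *A separable normed space $Z$ has an equivalent norm $N$ and a dense subspace $Z_0$ such that, for each $w\in Z_0$, there is $c_w\ge0$ with*
$$N(z+tw)^2+N(z-tw)^2\le2N(z)^2+c_wt^2,\qquad\forall z\in Z,\ t\in\mathbb R.$$

*Proof.* Let $(z_j)_{j\ge1}$ be dense in the unit ball. For finitely supported real sequences $a$, put $Ta=\sum_j2^{-j}a_jz_j$, and let $Z_0$ be the range of $T$. Define
$$N(z)=\inf_a\big(\|z-Ta\|^2+\|a\|_2^2\big)^{1/2}.$$
This is a quotient seminorm, and $\|Ta\|\le\|a\|_2$ gives $\|z\|/\sqrt2\le N(z)\le\|z\|$. For $w=Td$, test $N(z\pm tw)$ with $a\pm td$. The parallelogram law gives the inequality with $c_w=2\|d\|_2^2$. □

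## 3. The Set Scalarization Function along a Set-Valued Mapping

From now on, $\Omega\subseteq X$ is nonempty, open and convex, and $F:\Omega\rightrightarrows Y$ has nonempty $K$-bounded values. We put
$$H(y,x)=h_K(F(y),F(x)).$$
We first recall the triangle inequality for $h_K$ (cf. [2]).

**Lemma 3.1.** *For all $x,y,z\in\Omega$, one has $H(y,z)\le H(y,x)+H(x,z)$ and $H(x,x)=0$.*

*Proof.* For $b\in F(x)$ and $c\in F(z)$, subadditivity gives $\inf_{a\in F(y)}\Delta(a-c)\le H(y,x)+\Delta(b-c)$. Take the infimum over $b$ and then the supremum over $c$. In particular, $H(x,x)\le2H(x,x)$. Since $H(x,x)$ is finite and nonpositive by Lemma 2.2, it is zero. □

**Definition 3.1.** The mapping $F$ is

(i) *$h_K$-convex* if $H(\cdot,z)$ is convex on $\Omega$ for every $z\in\Omega$;

(ii) *locally bounded above* if, for some $x_0\in\Omega$, the function $H(\cdot,x_0)$ is bounded above near $x_0$.

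If $\dim X<\infty$, then (i) implies (ii), because finite convex functions on $\Omega$ are continuous.

**Proposition 3.1.** *Let $g:\Omega\to\mathbb R$ be convex. Suppose that, for all $x_1,x_2\in\Omega$, $\lambda\in[0,1]$ and $x_\lambda=\lambda x_1+(1-\lambda)x_2$,*
$$\lambda F(x_1)+(1-\lambda)F(x_2)\subseteq F(x_\lambda)+K+\delta B_Y,\tag{3.1}$$
*where $\delta=\lambda g(x_1)+(1-\lambda)g(x_2)-g(x_\lambda)$. Then $H(\cdot,z)+g$ is convex for every $z\in\Omega$. In particular, every $K$-convex mapping (the case $g=0$) is $h_K$-convex.*

*Proof.* Fix $b\in Y$ and put $\phi_b(y)=\inf_{a\in F(y)}\Delta(a-b)$. For $a_i\in F(x_i)$, (3.1) and Lemma 2.1 give
$$\phi_b(x_\lambda)\le\lambda\Delta(a_1-b)+(1-\lambda)\Delta(a_2-b)+\delta.$$
Taking infima shows that $\phi_b+g$ is convex. Now take the supremum over $b\in F(z)$. □

**Example 3.1.** Let $Y=\ell^\infty(I)$ with its nonnegative cone $K$. Then $\Delta(y)=\sup_iy_i$. A pointwise bounded family $(\varphi_i)_{i\in I}$ of convex functions defines a $K$-convex mapping $F(x)=\{(\varphi_i(x))_{i\in I}\}$, for which
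$$H(y,x)=\sup_{i\in I}\,[\varphi_i(y)-\varphi_i(x)].$$

**Example 3.2.** Let $Y=\mathbb R^2$ with the maximum norm, let $K=\mathbb R^2_+$, and let $g_1,g_2:\Omega\to(-\infty,0)$ be convex. For $F(x)=\{(g_1(x),0),(0,g_2(x))\}$, one finds
$$H(y,x)=\max\{0,\ g_1(y)-g_1(x),\ g_2(y)-g_2(x)\}.$$
So $F$ is $h_K$-convex. It is not $K$-convex, since $F(x)+K$ is never convex.

**Proposition 3.2.** *Let $F$ be $h_K$-convex.*

*(i) The quotient $H(x+tu,x)/t$ is nondecreasing in $t>0$. The derivative $F'(x,u)$ exists, is finite, and is sublinear in $u$.*

*(ii) If $t>0$ and $x,x+tu\in\Omega$, then*
$$F'(x,u)\le\frac{H(x+tu,x)}t\le F'(x+tu,u).\tag{3.2}$$

*(iii) If $F$ is locally bounded above, then $H$ is continuous and $F'(\cdot,u)$ is upper semicontinuous. Moreover, each point of $\Omega$ is the center of a ball $U\subseteq\Omega$ for which there is $L>0$ with*
$$|F'(z,u)-F'(z,v)|\le L\|u-v\|,\qquad\forall z\in U,\ u,v\in X.\tag{3.3}$$

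*Proof.* (i). These are properties of the directional derivative at $x$ of the finite convex function $H(\cdot,x)$, which vanishes at $x$.

(ii). The first inequality follows from (i). Put $y=x+tu$. For small $s>0$, (i) and Lemma 3.1 give
$$\frac{t+s}tH(y,x)\le H(y+su,x)\le H(y+su,y)+H(y,x).$$
Hence $H(y,x)/t\le H(y+su,y)/s$. Let $s\downarrow0$.

(iii). The convex function $H(\cdot,x_0)$ is bounded above near a point, so it is continuous on $\Omega$. Fix $x\in\Omega$. By Lemma 3.1, there are $M,\rho>0$ such that $H(\cdot,x)\le M$ on $B(x,2\rho)\subseteq\Omega$. For $z\in U=B(x,\rho)$, (3.2) gives
$$H(x,z)\le F'(x,x-z)\le H(2x-z,x)\le M.$$
Thus, for $\|u\|=1$,
$$F'(z,u)\le\frac{H(z+\rho u,x)+H(x,z)}\rho\le\frac{2M}\rho=:L.$$
Sublinearity yields (3.3). By (3.2), $|H(y,z)|\le L\|y-z\|$ on $U\times U$, and so $H$ is continuous by Lemma 3.1. Finally, $F'(\cdot,u)$ is locally an infimum of continuous functions. □

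Combining (3.2) and (3.3), we obtain, for $z,z+sv\in U$ with $s\ge0$ and for all $u,u'\in X$,
$$F'(z,u)\le F'(z+sv,u')+L\big(\|u-v\|+\|u'-v\|\big).\tag{3.4}$$

**Definition 3.2.** The Dini directional derivative of $F$ is *strict* at $x$ if
$$\lim_{y\to x,\ t\downarrow0}\frac{H(y+tu,y)}t=F'(x,u),\qquad\forall u\in X.$$
The set of points of $\Omega$ where this fails is denoted by $\Sigma(F)$.

**Proposition 3.3.** *Let $F$ be $h_K$-convex and locally bounded above, and let $x\in\Omega$. Then $x\notin\Sigma(F)$ if and only if $F'(\cdot,u)$ is continuous at $x$ for all $u\in X$, or equivalently for all $u$ in a dense subset of $X$. If $X=\mathbb R^n$ and $x\notin\Sigma(F)$, then $F'(y,\cdot)\to F'(x,\cdot)$ uniformly on $\mathbb S$ as $y\to x$, and*
$$H(y,z)=F'(x,y-z)+o(|y-z|)\qquad(y,z\to x).\tag{3.5}$$

*Proof.* Strictness gives continuity on letting $t\downarrow0$ first, and continuity gives strictness by (3.2). By (3.3), a dense set of directions suffices, and the convergence is uniform on compact sets of directions. Then (3.5) follows from $F'(z,y-z)\le H(y,z)\le F'(y,y-z)$. □

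## 4. Dini Directional Derivatives with Applications in Set Optimization Problems

Part (i) of our first theorem contains Theorem 4.1 of [5], by Proposition 3.1.

**Theorem 4.1.** *Assume that $F$ is $h_K$-convex on $\Omega$ with nonempty $K$-bounded values.*

*(i) For every $x\in\Omega$, the derivative $F'(x,\cdot)$ exists and is sublinear, and $F'(x,u)=\inf\{H(x+tu,x)/t:t>0,\ x+tu\in\Omega\}$.*

*(ii) If $X$ is separable and $F$ is locally bounded above, then $\Sigma(F)$ is an $F_\sigma$ set covered by countably many Lipschitz hypersurfaces.*

*(iii) If $X=\mathbb R^n$, then (3.5) holds at every $x\in\Omega$ outside countably many Lipschitz hypersurfaces.*

*Proof.* (i). This is Proposition 3.2 (i).

(ii). By Proposition 3.3, $\Sigma(F)$ is the union of the discontinuity sets of $F'(\cdot,u)$, where $u$ runs through a countable dense subset of the unit sphere. Hence it is $F_\sigma$. Cover $\Omega$ by countably many balls $U$ as in (3.3). By upper semicontinuity, $\Sigma(F)$ is the union of the countably many sets
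$$E=\Big\{x\in U:\ \liminf_{y\to x}F'(y,u)<a,\quad F'(x,u)>b\Big\},$$
where $a<b$ are rational.

Fix one of these sets. Choose $\theta\in(0,1)$ with $2L\theta\le b-a$, and let $C$ be the open cone of Lemma 2.3. If $x\in E$ and $y\in(x+C)\cap U$, then (3.4) gives
$$F'(y,u)\ge F'(x,u)-2L\theta>a.$$
Since $(x+C)\cap U$ is open, the lower limit of $F'(\cdot,u)$ is at least $a$ at each of its points. So it does not meet $E$, and Lemma 2.3 applies.

(iii). This follows from (ii) and Proposition 3.3. □

Nothing more can be said about $\Sigma(F)$ in general, even for $K$-convex mappings.

**Theorem 4.2.** *Let $X$ be separable, and let $E\subseteq X$ be an $F_\sigma$ set covered by countably many Lipschitz hypersurfaces. Then there is a single-valued Lipschitz mapping $F:X\to\ell^\infty$, convex with respect to the nonnegative cone, such that $\Sigma(F)=E$.*

*Proof.* If $E=\emptyset$, take $F$ constant. Otherwise, since Lipschitz hypersurfaces are closed, we can write $E=\bigcup_{k\ge1}E_k$, where each $E_k$ is a nonempty closed subset of a Lipschitz hypersurface.

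*Step 1.* Fix $k$, and let $E_k\subseteq\{z+g(z)u:z\in Z\}$. Take $N$ and $Z_0$ from Lemma 2.4, and define an equivalent norm on $X$ by
$$\nu_k(z+su)=(N(z)^2+s^2)^{1/2}.$$
Let $A_k$ be a countable dense subset of $E_k$. The functions $\varphi_{k,a}=\nu_k(\cdot-a)-\nu_k(a)$, $a\in A_k$, define a mapping $F_k$ and a function $H_k$ as in Example 3.1. We claim that $\Sigma(F_k)=E_k$.

Case 1. $x\notin E_k$. Let $w\in Z_0+\mathbb Ru$. By Lemma 2.4 and the concavity of the square root, there is $c\ge0$ with
$$\nu_k(y+tw)+\nu_k(y-tw)\le2\nu_k(y)+ct^2/\nu_k(y),\qquad y\ne0.$$
There is $d>0$ such that $\nu_k(y-a)\ge d$ for all $y$ near $x$ and all $a\in A_k$. For these $y$, it follows that $H_k(y+tw,y)\le H_k(y,y-tw)+ct^2/d$. By (3.2),
$$0\le\frac{H_k(y+tw,y)}t-F_k'(y,w)\le\frac{ct}d.$$
So $F_k'(\cdot,w)$ is a uniform limit of continuous functions near $x$. Proposition 3.3 gives $x\notin\Sigma(F_k)$.

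Case 2. $x=z+g(z)u\in E_k$. Letting $a\to x$ in $A_k$ gives $H_k(x+tu,x)\ge t$, so $F_k'(x,u)\ge1$. Let $\Lambda$ be a Lipschitz constant of $g$ with respect to $N$. For $a=z'+g(z')u\in A_k$,
$$\nu_k(x+\tau u-a)=\big(N(z-z')^2+(\tau+g(z)-g(z'))^2\big)^{1/2}.$$
If $\tau<0$, then $\tau+g(z)-g(z')<\Lambda N(z-z')$, so the derivative of this expression in $\tau$ is at most $\Lambda/\sqrt{1+\Lambda^2}$. Hence $F_k'(x+\tau u,u)\le\Lambda/\sqrt{1+\Lambda^2}<1$ for all $\tau<0$, and $x\in\Sigma(F_k)$.

*Step 2.* Choose $c_k>0$ with $c_k\nu_k\le2^{-k}\|\cdot\|$, and fix $a_k^0\in A_k$. Consider the countably many sequences $(a_k)\in\prod_kA_k$ with $a_k=a_k^0$ for all large $k$. The corresponding functions $\sum_kc_k\varphi_{k,a_k}$ are convex, 1-Lipschitz and zero at the origin. Listed with repetitions if necessary, they define a mapping $F:X\to\ell^\infty$.

Any finite number of the entries $a_k$ can be chosen independently, and the tails of the series are uniformly small. Therefore $H=\sum_kc_kH_k$, and dominated convergence gives
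$$F'(\cdot,w)=\sum_kc_kF_k'(\cdot,w),\qquad\forall w\in X.$$
This series converges uniformly, and its terms are upper semicontinuous. If all terms are continuous at $x$, so is the sum. If the sum is continuous at $x$, then each term is the sum minus an upper semicontinuous function, and hence is also lower semicontinuous at $x$. By Proposition 3.3, $\Sigma(F)=\bigcup_k\Sigma(F_k)=E$. □

**Remark 4.1.** The delta-convex hypersurfaces of the scalar theory [8, 9] do not suffice. Apply Theorem 4.2 to the graph in $\mathbb R^2$ of a Lipschitz function that has no right derivative at a dense set of points. If countably many delta-convex curves covered this graph, one of them would contain a subarc by Baire's theorem. This is impossible, since such curves have one-sided tangents everywhere.

Also, Theorem 4.1 applies to mappings that are nowhere differentiable in the vector sense, such as $x\mapsto(|x-q|-|q|)_{q\in\mathbb Q}$ on $\mathbb R$.

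We now turn to the speed of convergence. For $X=\mathbb R^n$ and small $t>0$, put
$$r(x,u,t)=\frac{H(x+tu,x)}t-F'(x,u),\qquad R(x,t)=\max_{u\in\mathbb S}r(x,u,t).$$
We say that $F'(x,\cdot)$ is *quadratically smooth* if there is $M>0$ such that
$$F'(x,u+w)+F'(x,u-w)-2F'(x,u)\le M|w|^2,\qquad\forall u\in\mathbb S,\ |w|\le\tfrac12.\tag{4.1}$$
This holds, for instance, when $F'(x,\cdot)$ has a locally Lipschitz gradient away from the origin.

**Theorem 4.3.** *Assume that $F$ is $h_K$-convex on $\Omega\subseteq\mathbb R^n$ with nonempty $K$-bounded values. The following estimates hold as $t\downarrow0$, with constants depending on $x$.*

*(i) For each fixed $u$, one has $r(x,u,t)=O(t)$ for almost every $x$.*

*(ii) Let $0<\beta\le1/n$ and $s=n-1+\frac{(n+1)\beta}{1+\beta}$. Then $R(x,t)=O(t^\beta)$ outside an $\mathcal H^s$-null set. In particular, (1.2) holds for almost every $x$.*

*(iii) If $n\ge2$, then, for almost every $x$ at which $F'(x,\cdot)$ is quadratically smooth,*
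$$R(x,t)=O\Big(\big(t\log^2(1/t)\big)^{2/(n+1)}\Big).$$

*Proof.* Let $U=B(x_0,\rho)$ and $L$ be as in (3.3). It suffices to consider points of $V=B(x_0,\rho/2)$. By (3.2), $F'(\cdot,u)$ is nondecreasing along every line with direction $u$, and
$$0\le r(x,u,t)\le F'(x+tu,u)-F'(x,u).\tag{4.2}$$
The function $r$ is Borel in $(x,u)$ and nondecreasing in $t$.

(i). Monotone functions are differentiable almost everywhere, so the claim follows from (4.2) and Fubini's theorem.

(ii). Let $E$ be the set of $x\in V$ with $\limsup_{t\downarrow0}t^{-\beta}R(x,t)=\infty$. Fix $\lambda>0$. For each $x\in E$, choose $t_x\in(0,\rho/8)$ and $u_x\in\mathbb S$ such that
$$r(x,u_x,t_x)\ge9L\theta_x,\qquad\text{where }\theta_x=\lambda t_x^\beta.\tag{4.3}$$
The left side is at most $2L$, so $\theta_x<1/4$. Let $Q_x\subseteq U\times\mathbb S$ consist of all pairs $(z+\tau u,u)$ with
$$u\in\mathbb S,\quad|u-u_x|\le\theta_x,\quad z\in x+u^\perp,\quad|z-x|\le\theta_xt_x,\quad-t_x\le\tau\le2t_x.$$

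*Step 1: the derivative increases across $Q_x$.* Take $z$ and $u$ as above, and write $t=t_x$, $\theta=\theta_x$. We have $x=(z-tu)+tv$, where $|v-u|\le\theta$ and $|v-u_x|\le2\theta$. We also have $z+2tu=(x+tu_x)+tv'$, where $|v'-u|\le2\theta$ and $|v'-u_x|\le3\theta$. By (3.4),
$$F'(z-tu,u)\le F'(x,u_x)+3L\theta,\qquad F'(x+tu_x,u_x)\le F'(z+2tu,u)+5L\theta.$$
Together with (4.2) and (4.3), this gives
$$F'(z+2t_xu,u)-F'(z-t_xu,u)\ge L\theta_x.\tag{4.4}$$

*Step 2: a packing estimate.* We make a Vitali-type selection. For $m=0,1,\dots$ in turn, choose a maximal family of sets $Q_x$ with $2^{-m-1}\rho<t_x\le2^{-m}\rho$ that are disjoint from one another and from those already chosen. Each $Q_x$ has nonempty interior in $\mathbb R^n\times\mathbb S$, so countably many sets are chosen. Denote them by $Q_i$, with data $x_i,u_i,t_i,\theta_i$. By maximality, every $Q_x$ meets some $Q_i$ with $t_x\le2t_i$, and then $\theta_x\le2\theta_i$.

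For an oriented line $\ell$ with direction $u\in\mathbb S$, put $I_i(\ell)=\{y\in\ell:(y,u)\in Q_i\}$. These sets are pairwise disjoint. Each nonempty one is a segment across which $F'(\cdot,u)$ increases by at least $L\theta_i$, by (4.4). On $\ell\cap U$, this function is nondecreasing with values in $[-L,L]$. Therefore
$$\sum_{i:\,I_i(\ell)\ne\emptyset}\theta_i\le2.$$
Write $\ell=w+\mathbb Ru$ with $w\in u^\perp$, and integrate with respect to $d\mathcal H^{n-1}(w)\,d\mathcal H^{n-1}(u)$ over the lines meeting $U$. These lines have finite measure. Those with $I_i(\ell)\ne\emptyset$ have measure at least $c_n\theta_i^{n-1}(\theta_it_i)^{n-1}$. Thus
$$\sum_i\theta_i^n(\theta_it_i)^{n-1}\le C.\tag{4.5}$$
Here and in Step 3, $C$ denotes constants independent of $\lambda$.

*Step 3: covering $E$.* Let $x\in E$, and take $(y,u)\in Q_x\cap Q_i$ with $t_x\le2t_i$. Comparing the two representations of $y$, we get
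$$x=x_i+\tau u+e,\qquad|\tau|\le6t_i,\quad|e|\le\theta_xt_x+\theta_it_i\le5\theta_it_i.$$
Since $|u-u_i|\le\theta_i$, the point $x$ is within $11\theta_it_i$ of the segment $x_i+[-6t_i,6t_i]u_i$. This neighborhood of the segment is covered by at most $C/\theta_i$ balls of radius $12\theta_it_i$.

Put $\sigma=s-n+1\in(0,1]$. Since $(1+\beta)\sigma=(n+1)\beta$, we have $(\theta_it_i)^\sigma=\lambda^{\sigma-n-1}\theta_i^{n+1}$. By (4.5), the $s$-dimensional Hausdorff content of $E$ is at most
$$C\sum_i\theta_i^{-1}(\theta_it_i)^s=C\lambda^{\sigma-n-1}\sum_i\theta_i^n(\theta_it_i)^{n-1}\le C\lambda^{\sigma-n-1}.$$
Letting $\lambda\to\infty$ gives $\mathcal H^s(E)=0$. For $\beta=1/n$ we have $s=n$, which proves (1.2).

(iii). Put $m(x,t)=\int_{\mathbb S}r(x,u,t)\,d\mathcal H^{n-1}(u)$. A monotone function $\gamma:[a,b+t]\to[-L,L]$ satisfies $\int_a^b(\gamma(\tau+t)-\gamma(\tau))\,d\tau\le2Lt$. So (4.2) and Fubini's theorem give $\int_Vm(x,t)\,dx\le Ct$ for $t<\rho/2$. It follows that the series $\sum_kk^{-2}2^km(x,2^{-k})$, taken over large $k$, converges for almost every $x\in V$. At such a point, monotonicity in $t$ yields
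$$m(x,t)=O\big(t\log^2(1/t)\big).\tag{4.6}$$

We pass from the mean to the maximum, in the spirit of Vitale's comparison of metrics on convex sets [16]. Suppose that (4.1) holds at $x$; we may take $M\ge8L$. Let $t<\rho/4$, and choose $u\in\mathbb S$ with $\varepsilon:=R(x,t)=r(x,u,t)\le2L$. For $w\perp u$ with $|w|\le\sqrt{\varepsilon/M}\le1/2$, the convexity of $H(\cdot,x)$ and (4.1) give
$$r(x,u+w,t)+r(x,u-w,t)\ge2\varepsilon-M|w|^2\ge\varepsilon.$$
For $v=u\pm w$, we have
$$r(x,v,t)=|v|\,r(x,v/|v|,t|v|)\le2r(x,v/|v|,2t).$$
The map $w\mapsto(u+w)/|u+w|$ is bi-Lipschitz on this set of $w$, with absolute constants. Integration in $w$ gives
$$m(x,2t)\ge c_n\,\varepsilon\,(\varepsilon/M)^{(n-1)/2}.$$
The claim now follows from (4.6). □

The exponent in (iii) is optimal. The construction perturbs a ball on disjoint caps, a device familiar from entropy estimates for convex sets [17].

**Theorem 4.4.** *Let $n\ge2$. Give $Y=\mathbb R^n\times\mathbb R$ the norm $\|(w,\alpha)\|=|w|+|\alpha|$, and let $K=\{(w,\alpha):\alpha\ge|w|\}$. Let $\omega$ be a positive function with $\omega(t)\to0$ as $t\downarrow0$. Then there is a $K$-convex mapping $F:\mathbb R^n\rightrightarrows Y$ with nonempty closed convex $K$-bounded values such that*

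*(i) $F'(x,\cdot)$ is quadratically smooth for almost every $x$;*

*(ii) for every $x\in\mathbb R^n$, $\displaystyle\limsup_{t\downarrow0}\frac{R(x,t)}{\omega(t)\,t^{2/(n+1)}}=\infty$.*

*Proof. Step 1: the data.* Let $\psi$ be the 1-periodic function with $\psi(s)=s(1-s)/2$ on $[0,1]$. It is $\frac12$-Lipschitz, and $\psi(s)+s^2/2$ is convex. Fix a smooth function $\eta\ge0$ on $\mathbb R^n$, supported in $\{|v|\le1/2\}$, with $\kappa=\eta(0)>0$ and with $\eta$, $|\nabla\eta|$, $\|\nabla^2\eta\|\le1/10$.

Choose pairwise disjoint open balls $W_k\subseteq\{v:v_n>1/2\}$, $k\ge1$, centered on $\mathbb S$. For each $k$ there is $c_k>0$ such that, for all small $\varepsilon_k$, the ball $W_k$ contains $J_k\ge c_k\varepsilon_k^{-(n-1)/2}$ disjoint balls $B(u_{kj},\sqrt{\varepsilon_k})$, $1\le j\le J_k$, with $u_{kj}\in\mathbb S$. Put $t_k=10\varepsilon_k/J_k$. Take $\varepsilon_k<2^{-k}$ so small that $J_k\ge20$ and $k\,\omega(t_k)\le(c_k/10)^{2/(n+1)}$. Then $t_k\to0$ and
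$$\varepsilon_k\ge k\,\omega(t_k)\,t_k^{2/(n+1)}.\tag{4.7}$$

Put $\eta_{kj}(v)=\eta((v-u_{kj})/\sqrt{\varepsilon_k})$ and $s_{kj}(x)=x_n/\varepsilon_k-j/J_k$, and define
$$\Phi(x,v)=\tfrac12|x|^2+v\cdot x-|v|^2+\sum_{k,j}\varepsilon_k^2\,\eta_{kj}(v)\,\psi(s_{kj}(x)).$$
For each $v$, at most one $\eta_{kj}(v)$ is nonzero, and it lies in $[0,1]$. Hence $\Phi(\cdot,v)$ is convex. For each $x$, the series converges in $C^2$ as a function of $v$, and its Hessian has norm at most $1$. Hence $\Phi(x,\cdot)$ is concave and of class $C^2$.

*Step 2: the mapping.* Define
$$F(x)=\{(w,\alpha):\ \alpha+v\cdot w\ge\Phi(x,v)\ \text{ for all }|v|\le1\}.$$
This set is closed and convex, and it is contained in $(0,\min_{|v|\le1}\Phi(x,v))+K$. For each $|v_0|\le1$, the tangent plane to $\Phi(x,\cdot)$ at $v_0$ gives a point of $F(x)$ for which equality holds at $v_0$. The mapping $F$ is $K$-convex because $\Phi(\cdot,v)$ is convex.

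Here $\Delta(w,\alpha)=\alpha+|w|$. We claim that
$$H(y,x)=\max_{|v|\le1}[\Phi(y,v)-\Phi(x,v)].\tag{4.8}$$
Let $\mu$ be this maximum, attained at $v_0$. If $b\in F(x)$, then $b+(0,\mu)\in F(y)$, so $H(y,x)\le\mu$. If $b\in F(x)$ gives equality at $v_0$, then $\Delta(a-b)\ge\Phi(y,v_0)-\Phi(x,v_0)=\mu$ for all $a\in F(y)$. This proves (4.8).

The quotients $[\Phi(x+tu,v)-\Phi(x,v)]/t$ are continuous in $v$ and decrease as $t\downarrow0$. By compactness, their maxima over $|v|\le1$ converge to the maximum of their limit. Let $\psi'_+$ be the right derivative of $\psi$, and put
$$G_x(v)=v+\sum_{k,j}\varepsilon_k\,\eta_{kj}(v)\,\psi_+'(s_{kj}(x))\,e_n,$$
where $e_n$ is the last coordinate vector. Then, whenever $u_n\ge0$,
$$F'(x,u)=x\cdot u+\max_{|v|\le1}u\cdot G_x(v).\tag{4.9}$$
If no $s_{kj}(x)$ is an integer, which is the case for almost every $x$, then (4.9) holds for all $u$.

*Step 3: proof of (i).* Fix such an $x$, and write $G=G_x$. Since the bumps have disjoint supports, $G$ is $C^1$, $\|DG-\mathrm{Id}\|\le1/10$, and $DG$ is $\frac1{10}$-Lipschitz. Let $u\in\mathbb S$, and let $v_0$ attain the maximum in (4.9). The gradient of $u\cdot G$ has norm at least $9/10$. So $|v_0|=1$, and the gradient at $v_0$ equals $\gamma v_0$ with $\gamma\ge9/10$. For $|v|\le1$, we have $v_0\cdot(v-v_0)\le-|v-v_0|^2/2$, and Taylor's formula gives
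$$u\cdot(G(v)-G(v_0))\le-\tfrac25|v-v_0|^2.$$
Consequently, for every $w$,
$$(u\pm w)\cdot(G(v)-G(v_0))\le-\tfrac25|v-v_0|^2+\tfrac{11}{10}|w|\,|v-v_0|\le|w|^2.$$
Maximizing over $v$ for each sign and adding, we obtain (4.1) with $M=2$.

*Step 4: proof of (ii).* Fix any $x$ and $k$. Choose $j$ such that $s_{kj}(x)$ is congruent modulo $1$ to some $s\in[-1/J_k,0)$, and put $u=u_{kj}$. We show that $u\cdot G_x(v)\le1$ for $|v|\le1$.

If all bumps other than $\eta_{kj}$ vanish at $v$, this follows from $\psi_+'(s)<0$. If another bump $\eta_{k'j'}$ is nonzero at $v$, then $|v-u|\ge\sqrt{\varepsilon_{k'}}/2$, and so
$$u\cdot G_x(v)\le1-\varepsilon_{k'}/8+\varepsilon_{k'}/20\le1.$$
Thus (4.9) gives $F'(x,u)\le x\cdot u+1$.

The number $s'=s+t_ku_n/\varepsilon_k$ lies in $[4/J_k,10/J_k]\subseteq[0,1/2]$. Hence $\psi(s')\ge1/J_k$, while $\psi(s)\le1/(2J_k)$. Taking $v=u$ in (4.8), we get
$$\frac{H(x+t_ku,x)}{t_k}\ge x\cdot u+1+\frac{\kappa\varepsilon_k^2}{2J_kt_k}=x\cdot u+1+\frac{\kappa\varepsilon_k}{20}.$$
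So $R(x,t_k)\ge\kappa\varepsilon_k/20$, and (4.7) completes the proof. □

**Remark 4.2.** Let $\beta_n$ be the supremum of the exponents $\beta$ such that $R(x,t)=O(t^\beta)$ almost everywhere, for every cone-convex mapping on $\mathbb R^n$ with nonempty cone-bounded values. Theorems 4.3 and 4.4, together with $F(x)=\{x^2\}$ for $n=1$, give
$$\frac1n\le\beta_n\le\frac2{n+1}.$$
For $n\ge2$, the quadratic remainder of Alexandrov's theorem can therefore fail at every point, although it holds almost everywhere in each fixed direction.

Convexity can be relaxed further by means of a control function, an idea due to Veselý and Zajíček [18] for single-valued mappings.

**Corollary 4.1.** *Let $X$ be separable, and let $F$ be locally bounded above with nonempty $K$-bounded values. Suppose that there is a continuous convex function $g$ on $\Omega$ such that $H(\cdot,z)+g$ is convex for every $z$, as is the case under (3.1). Then $F'(x,u)$ exists for all $x\in\Omega$ and $u\in X$. It is strict and sublinear in $u$ at every $x$ outside countably many Lipschitz hypersurfaces. If $X=\mathbb R^n$, then (1.2) holds almost everywhere.*

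*Proof.* The function $\widetilde H(y,x)=H(y,x)+g(y)-g(x)$ has the properties in Lemma 3.1. Fix $x_0\in\Omega$. The functions $\varphi_z=\widetilde H(\cdot,z)-\widetilde H(x_0,z)$, $z\in\Omega$, are convex and satisfy
$$-\widetilde H(x_0,y)\le\varphi_z(y)\le\widetilde H(y,x_0),\qquad\sup_z\,[\varphi_z(y)-\varphi_z(x)]=\widetilde H(y,x),$$
the supremum being attained at $z=x$. By Example 3.1, $\widetilde H$ comes from a cone-convex mapping into $\ell^\infty(\Omega)$, which is locally bounded above. Apply Theorems 4.1 and 4.3 to this mapping and to $g$, and subtract. Sublinearity is preserved at points $x\notin\Sigma(g)$, because there $g'(x,\cdot)$ is odd and sublinear, hence linear. □

By Theorem 4.2 of [5], positivity of the derivative in all nonzero feasible directions is sufficient for $l$-minimality. Strictness allows us to identify exactly what this condition means at interior feasible points.

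**Theorem 4.5.** *Assume that $F$ is $h_K$-convex on $\Omega\subseteq\mathbb R^n$ with nonempty, $K$-bounded and $K$-closed values. Let $D\subseteq\Omega$ and $x_0\in(\operatorname{int}D)\setminus\Sigma(F)$. Then*
$$x_0\in\operatorname{int}S_l(F,D)\iff F'(x_0,u)>0\ \text{ for all }u\ne0.$$
*In particular, the equivalence holds on $\operatorname{int}D$ outside countably many Lipschitz hypersurfaces. The implication from left to right holds at every point.*

*Proof.* Suppose that $F'(x_0,u)\le0$ for some $u\ne0$. By (3.2), $H(x_0,x_0-tu)\le0$ for all small $t>0$. Lemma 2.2 gives $F(x_0)\le^lF(x_0-tu)$, so $x_0-tu\notin S_l(F,D)$. Hence $x_0\notin\operatorname{int}S_l(F,D)$.

Conversely, suppose that $F'(x_0,\cdot)>0$ on $\mathbb S$. By Proposition 3.3, $F'(x,\cdot)>0$ on $\mathbb S$ for all $x$ in a neighborhood of $x_0$ contained in $D$. For such $x$ and $y\in D\setminus\{x\}$, (3.2) gives $H(y,x)\ge F'(x,y-x)>0$. By Lemma 2.2, $F(y)\le^lF(x)$ fails. Thus $x\in S_l(F,D)$. □

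**Remark 4.3.** The set $\Sigma(F)$ must be excluded. For $F(x)=\{|x|\}$ on $D=\mathbb R$, with $K=\mathbb R_+$, we have $F'(0,u)=|u|$, but $S_l(F,D)=\{0\}$.

**Remark 4.4.** The necessity part of Theorem 4.3 of [5] does not require the $K$-compactness assumed there. Let $D$ be convex, $x_0\in W_l(F,D)$ and $x_0+u\in D$, and suppose that $F'(x_0,u)<0$. Then $H(y,x_0)<0$ for some $y\in D$, so $F(y)\ll^lF(x_0)$ by Lemma 2.1. Weak minimality gives $F(x_0)\ll^lF(y)$, and hence $H(x_0,y)\le0$. This contradicts $0=H(x_0,x_0)\le H(x_0,y)+H(y,x_0)$.

## 5. Conclusions

For $h_K$-convex mappings with nonempty $K$-bounded values on open convex sets, we strengthened the main theorem of [5] in two ways. First, for locally bounded above mappings on separable spaces, we determined exactly the sets on which the derivative can fail to be strict. Second, on $\mathbb R^n$, we obtained almost everywhere convergence rates that are uniform in the direction, and showed that the best exponent for the difference quotients is of order $1/n$. For $K$-closed values on $\mathbb R^n$, strictness also gave a necessary and sufficient optimality condition at interior feasible points outside countably many Lipschitz hypersurfaces.

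Three questions remain open. We have not determined $\beta_n$ within $[1/n,\,2/(n+1)]$ for $n\ge2$. We do not know whether the logarithm in Theorem 4.3 (iii) can be removed. Finally, Theorem 4.2 uses the image space $\ell^\infty$, and we have not characterized the exceptional sets for a fixed image space of finite dimension greater than one.

## References

[1] A.A. Khan, C. Tammer, C. Zălinescu, Set-Valued Optimization. An Introduction with Applications, Springer, Berlin, 2015.

[2] T.X.D. Ha, A Hausdorff-type distance, a directional derivative of a set-valued map and applications in set optimization, Optimization 67 (2018), 1031-1050.

[3] J.B. Hiriart-Urruty, Tangent cones, generalized gradients and mathematical programming in Banach spaces, Math. Oper. Res. 4 (1979), 79-97.

[4] B. Jiménez, V. Novo, A. Vílchez, A set scalarization function based on the oriented distance and relations with other set scalarizations, Optimization 67 (2018), 2091-2116.

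[5] Y. Han, N.J. Huang, C.F. Wen, A set scalarization function and Dini directional derivatives with applications in set optimization problems, J. Nonlinear Var. Anal. 5 (2021), 909-927.

[6] Y. Han, A Hausdorff-type distance, the Clarke generalized directional derivative and applications in set optimization problems, Appl. Anal., DOI: 10.1080/00036811.2020.1778673.

[7] Y. Han, Directional derivative and subgradient of cone-convex set-valued mappings with applications in set optimization problems.

[8] L. Zajíček, On the differentiation of convex functions in finite and infinite dimensional spaces, Czechoslovak Math. J. 29 (1979), 340-348.

[9] D. Pavlica, On the points of non-differentiability of convex functions, Comment. Math. Univ. Carolin. 45 (2004), 727-734.

[10] L.C. Evans, R.F. Gariepy, Measure Theory and Fine Properties of Functions, CRC Press, Boca Raton, 1992.

[11] B. Kirchheim, Rectifiable metric spaces: local structure and regularity of the Hausdorff measure, Proc. Amer. Math. Soc. 121 (1994), 113-123.

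[12] A. Daniilidis, M. Quincampoix, Extending Rademacher theorem to set-valued maps, arXiv:2212.06690.

[13] L. Zajíček, On the points of multiplicity of monotone operators, Comment. Math. Univ. Carolin. 19 (1978), 179-189.

[14] J. Duda, Cone monotone mappings: continuity and differentiability, arXiv:math/0510678.

[15] R. Deville, G. Godefroy, V. Zizler, Smoothness and Renormings in Banach Spaces, Longman, Harlow, 1993.

[16] R.A. Vitale, $L_p$ metrics for compact, convex sets, J. Approx. Theory 45 (1985), 280-287.

[17] R.M. Dudley, Metric entropy of some classes of sets with differentiable boundaries, J. Approx. Theory 10 (1974), 227-236.

[18] L. Veselý, L. Zajíček, Delta-convex mappings between Banach spaces and applications, Dissertationes Math. 289 (1989).
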